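# The Best Convergence Exponent of Measure-Indexed Kernel Ridge Regression in Gaussian Process In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Measure-indexed kernel ridge regression (MI-KRR) learns an in-context predictor by regressing test responses on prompts from many tasks. Its known convergence rate rests on an assumed eigenvalue decay of the kernel, which has not been related to the smoothness of the tasks. We determine the best possible exponent for latent Gaussian processes on the $d$-dimensional torus, with uniform design, Gaussian noise and bounded mean squared Sobolev norm of order $\beta d$, $\beta>1/2$. Let $n$ be the context length and $N$ the total number of test responses. Suppose that there are at least $n$ tasks, each with at most $n$ test points, and that $\log N=n^{o(1)}$. Up to fixed powers of $n$ and factors $N^{o(1)}$, the smallest worst-case expected excess risk of MI-KRR over all nonrandom kernels and penalties is $N^{-(2\beta-1)/(2\beta)}$. The minimax risk, to the same precision, is $N^{-2\beta/(2\beta+1)}$. Thus the best kernel loses exactly $d/2$ derivatives. The proof uses a lower bound for kernel ridge regression that allows the input distribution to depend on the target. For two-point priors in the same regime, every such kernel method has worst-case risk at least $n^{-1}N^{-o(1)}$, although a plug-in estimator converges polynomially in the number of tasks.

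## 1 Introduction

An in-context learner is trained on many regression tasks and then predicts on a new task from the examples in its prompt (Brown et al., 2020). When tasks are drawn from a prior, the ideal learner is the posterior mean (Xie et al., 2022). Transformers can attain the minimax rate in the context length (Kim et al., 2024; Ching et al., 2026), and one may also ask how quickly pretraining approaches the posterior mean itself. Shang et al. (2026) address this by placing the posterior mean in a reproducing kernel Hilbert space (RKHS) of functions of an empirical measure and a query. Their MI-KRR estimator has squared error $O_{\mathbb P}(N^{-2\gamma/(2\gamma+1)})$ when the kernel has eigenvalues of order $j^{-2\gamma}$ and further regularity conditions hold. Their main example is a latent Gaussian process with unknown mean and covariance. Relatedly, Turnbull and Simon (2026) show how fixed kernels on prompts learn linear tasks in context, and Gu et al. (2026) compare a kernel learner with a feature learner on single-index tasks.

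Two questions are left open. The first concerns $\gamma$. The tasks have their own smoothness index $\beta$, and the posterior mean is determined by the prior, so $\gamma$ cannot be chosen freely. The second concerns optimality. The rate above is the usual one for an RKHS ball, but posterior means form a nonlinear family, and a method that uses this structure might beat every kernel.

In this paper we answer both questions, at the level of exponents, for Gaussian priors on a periodic Sobolev space with uniform design and Gaussian noise. We take the number of tasks to be at least the context length $n$ and $\log N$ to be at most a small power of $n$. Up to powers of $n$, the best nonrandom kernel and penalty achieve the rate corresponding to

$$\gamma_*=\beta-\tfrac12,$$

while a plug-in estimator achieves the rate corresponding to $\beta$. A kernel with a fixed decay exponent $\gamma>\gamma_*$ must give some Gaussian posterior mean a norm that is exponentially large in a power of $n$. The loss comes from priors supported on a few narrow bumps. Their posterior means couple the random numbers of context points in the bumps, and a fixed kernel must be prepared for every placement.

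The same loss of smoothness occurs for linear estimators on Besov classes with integrability index one (Donoho and Johnstone, 1998), and Anato et al. (2026) prove an in-context version for rules that are affine in the context responses. Our setting differs: the class is Hilbertian, the kernel may be arbitrarily nonlinear in the context, and the loss occurs in the pretraining sample size. We use the classical dimension argument for linear approximation (Barron, 1993; Kamath et al., 2020; Hsu, 2025). That argument, like the convex hull argument for linear estimators (Hayakawa and Suzuki, 2020), needs inputs whose law does not depend on the target. Prompts contain responses and so violate this requirement. Proposition 2 overcomes the difficulty.

Section 2 defines the model and the risks. Section 3 gives the spectral obstruction, the convergence rates and an example with two-point priors. All proofs are in Section 4.

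## 2 In-Context Learning with an Arbitrary Kernel on Prompts

### 2.1 Tasks and Priors

Let $\mu$ be the uniform law on the torus $\mathbb T^d$. Let $\phi_1=1,\phi_2,\ldots$ be the real trigonometric orthonormal basis, ordered by degree. The degree is the largest absolute coordinate of the frequency, and $|\phi_j|\le\sqrt2$. For $\beta>1/2$, let $\mathcal H_X$ have norm

$$\|f\|_{\mathcal H_X}^2=\sum_{j\ge1}j^{2\beta}\langle f,\phi_j\rangle_{L^2(\mu)}^2 .$$

This is the periodic Sobolev space of order $\beta d$. It satisfies $\|f\|_\infty^2\le C_X\|f\|_{\mathcal H_X}^2$ with $C_X=2\sum_jj^{-2\beta}$, and $\|fg\|_{\mathcal H_X}\le C\|f\|_{\mathcal H_X}\|g\|_{\mathcal H_X}$. Throughout, $c$ and $C$ denote positive constants depending only on $\beta$ and $d$, unless stated otherwise.

**Assumption 1.** The functions $f_1,\ldots,f_B$ are i.i.d. from a prior $F$, and

$$Y_i^b=f_b(X_i^b)+\varepsilon_i^b,\qquad i=1,\ldots,n+T,$$

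where the $X_i^b\sim\mu$ and $\varepsilon_i^b\sim N(0,1)$ are independent of each other and of the $f_b$.

The first $n$ pairs of a task form its context $D_n^b$. The other $T$ pairs are test data, and $N=BT$. A *prompt* is a pair $w=(D_n,x)$ with $x\sim\mu$ independent of the context and the task. Its law is denoted by $P_F$, and by $P_0$ for the zero prior $F=\delta_0$. The target is

$$M_F(w)=\mathbb E[f(x)\mid D_n].$$

Let $\mathcal G$ be the class of Gaussian priors, possibly degenerate, with $\mathbb E\|f\|_{\mathcal H_X}^2\le1$. Both the mean and the covariance are unknown.

### 2.2 Kernel Ridge Regression and Its Risk

Let $R$ be any measurable positive semidefinite kernel on prompts, with RKHS $\mathcal M$. For $\lambda>0$, define

$$\widehat M_{R,\lambda}=\mathop{\rm arg\,min}_{M\in\mathcal M}\ \frac1N\sum_{b=1}^B\sum_{i=1}^T\big\{Y^b_{n+i}-M(D_n^b,X^b_{n+i})\big\}^2+\lambda\|M\|_{\mathcal M}^2 .$$

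MI-KRR is the case in which $R$ depends on the context through its empirical measure and is induced by an operator-valued kernel on $\mathcal H_X$. The excess prediction risk of an estimator is

$$\mathcal R_F(\widehat M)=\mathbb E\|\widehat M-M_F\|_{L^2(P_F)}^2 .$$

For a class $\mathcal F$ of priors, put

$$\mathcal R_{\rm ker}(\mathcal F)=\inf_{R,\lambda}\sup_{F\in\mathcal F}\mathcal R_F(\widehat M_{R,\lambda}),\qquad 
\mathcal R_{\rm all}(\mathcal F)=\inf_{\widehat M}\sup_{F\in\mathcal F}\mathcal R_F(\widehat M).$$

The pair $(R,\lambda)$ is nonrandom but may depend on $n,T,B,\beta,d$. The second infimum is over all estimators based on the $B$ tasks.

**Assumption 2.** $B\ge n\ge n_0$ and $\rho:=\log\log N/\log n\le\rho_0$, where $n_0$ is large enough and $\rho_0>0$ is small enough, depending only on $\beta$ and $d$.

Assumption 2 allows $N$ to be as large as $\exp(n^{\rho_0})$. Our bounds contain powers of $N^\rho=(\log N)^{\log N/\log n}$, which are polylogarithmic when $N$ is polynomial in $n$.

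## 3 Asymptotic Properties

### 3.1 Spectral Property of Gaussian Posterior Means

Put $\kappa=\lceil n^{1/(2\beta d)}\rceil$ and $k=\kappa^d$. Then $n\le k^{2\beta}\le Cn$, and $k\le n$ for large $n$. Partition the torus into $k$ cubic cells.

Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. We require that $\psi=1$ on one subcube of $(0,1)^d$ and $\psi=0$ on another, both of volume $v$. Let $\psi_j$ be its rescaled copy in cell $j$.

For $2\le r\le k/2$, select $r$ disjoint groups of $\lfloor k/r\rfloor$ cells. Let $\Omega$ consist of the tuples $\omega=(\omega_1,\ldots,\omega_r)$ with $\omega_l$ in group $l$, so that $|\Omega|\ge(k/2r)^r$. For $\delta>0$, define

$$u_\omega=a\sum_{l=1}^r\psi_{\omega_l},\qquad a^2=\frac{\delta k}{rn}. \tag{1}$$

Let $F_\omega$ be the law of $\xi u_\omega$ with $\xi\sim N(0,1)$, and write $M_\omega=M_{F_\omega}$. Below, $\operatorname{dist}$ denotes distance in $L^2(P_0)$.

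**Lemma 1.** *There is $\delta_0\in(0,1]$, depending only on $\beta$ and $d$, such that the following holds for $\delta\le\delta_0$ and large $n$. Every $u_\omega$ has $\|u_\omega\|_{\mathcal H_X}\le1$. For every finite-dimensional subspace $V\subset L^2(P_0)$ and every $\Omega'\subset\Omega$,*

$$\sum_{\omega\in\Omega'}\operatorname{dist}^2(M_\omega,V)\ge h\,(|\Omega'|-\dim V), \tag{2}$$

*where $h=(c\delta/r)^{2r}\,n^{-1}(k/n)^{r-2}$.*

Lemma 1 provides about $k^r$ directions, each with squared size about $(k/n)^r\approx(k^r)^{-(2\beta-1)}$. This is the origin of $\gamma_*$. In the next result, the norm of a function outside $\mathcal M$ is infinite.

**Theorem 1.** *Fix $\gamma>\gamma_*$. There is $c>0$, depending on $\beta,d,\gamma$, such that the following holds for all large $n$. If the integral operator of $R$ on $L^2(P_0)$ is compact, with $j$th eigenvalue at most $C_Rj^{-2\gamma}$ for every $j$, then*

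$$C_R\sup_{F\in\mathcal G}\|M_F\|_{\mathcal M}^2\ge\exp(n^c).$$

The bias bound of Shang et al. (2026) is proportional to $\|M_F\|_{\mathcal M}$. They take $\gamma>1/2$ for estimation and verify their conditions for asymptotic normality when $\gamma>(3+\sqrt5)/4$. For $\beta\le1$ and $\beta\le(5+\sqrt5)/4$, respectively, these choices therefore force an exponentially large constant somewhere in $\mathcal G$.

### 3.2 Convergence Rates

Theorem 1 limits one way of analyzing the estimator. To limit the estimator itself, we must exclude the possibility that a well-designed kernel learns the prior from the distribution of its inputs. Write $L_F=dP_F/dP_0$.

**Proposition 2.** *Suppose that Assumption 1 holds and that $B$ exceeds an absolute constant. Let $\mathcal F$ be a finite set of priors with $\mathbb E\|f\|_{\mathcal H_X}^2<\infty$ such that, for some $A\ge1$,*

$$L_F\ge 1/A,\qquad P_F(L_F>2)\le 1/(2B),\qquad F\in\mathcal F. \tag{3}$$

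*Suppose that $\mathcal R_F(\widehat M_{R,\lambda})\le\epsilon$ for all $F\in\mathcal F\cup\{\delta_0\}$, where $\delta_0$ is the zero prior. Then there is a subspace $V\subset L^2(P_0)$ with $\dim V\le CN\epsilon$ such that $\operatorname{dist}^2(M_F,V)\le CA\epsilon$ for at least half of the priors in $\mathcal F$. The constant $C$ is absolute.*

No boundedness or spectral condition is imposed on $R$. Condition (3) concerns a single context, so the $B$ contexts together may identify $F$ accurately. Now put

$$\theta=\frac{2\gamma_*}{2\gamma_*+1}=\frac{2\beta-1}{2\beta}.$$

**Theorem 3.** *Under Assumptions 1 and 2,*

$$n^{-3/(4\beta)}N^{-\theta-C\rho}\ \le\ \mathcal R_{\rm ker}(\mathcal G)\ \le\ n^{2+1/\beta}B^{-\theta+C\rho}.$$

*The upper bound is attained by a bounded measure-indexed kernel of finite rank.*

**Theorem 4.** *Under Assumption 1, for $n,B\ge2$,*

$$c\{B(n+T)\}^{-2\beta/(2\beta+1)}\ \le\ \mathcal R_{\rm all}(\mathcal G)\ \le\ Cn^2\Big(\frac{\log B}{B}\Big)^{2\beta/(2\beta+1)}.$$

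The estimator in Theorem 4 inserts estimated moments into the Gaussian conditioning formula, a standard idea in functional data analysis (Yao et al., 2005).

Suppose that $T\le n$, $\log B/\log n\to\infty$ and $\log\log B/\log n\to0$. The two theorems give

$$\mathcal R_{\rm ker}(\mathcal G)=N^{-\frac{2\beta-1}{2\beta}+o(1)},\qquad \mathcal R_{\rm all}(\mathcal G)=N^{-\frac{2\beta}{2\beta+1}+o(1)}.$$

For twice differentiable tasks on the circle, the exponents are $3/4$ and $4/5$. A polynomial gap is already present when $T\le n$ and $B$ is a sufficiently large fixed power of $n$.

The priors $F_\omega$ have rank one and smooth paths. They satisfy the series condition in the Gaussian example of Shang et al. (2026), though not uniformly in $n$. Their mean posterior variance is at most $1/n$, so the loss is not caused by large posterior uncertainty.

The lower bound concerns expected risk, and its least favorable priors depend on $n$ and $N$. It does not cover a kernel or penalty selected from the data, for example by cross-validation. The powers of $n$ in Theorems 3 and 4 are not optimized.

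### 3.3 Example: Latent Two-Point Model

Without Gaussianity, the obstruction is much stronger. Let $\mathcal T$ consist of the priors that put mass $1/2$ on the zero function and mass $1/2$ on some $u$ with $\|u\|_{\mathcal H_X}\le1$.

**Theorem 5.** *Under Assumptions 1 and 2,*

$$\mathcal R_{\rm ker}(\mathcal T)\ge n^{-1}N^{-C\rho},\qquad \mathcal R_{\rm all}(\mathcal T)\le Cn^2B^{-2\beta/(2\beta+1)}.$$

Thus no polynomial amount of pretraining brings the worst-case risk of a fixed kernel below $1/n$ by more than a polylogarithmic factor, although the prior is described by one smooth function.

## 4 Appendix: Proofs

For a context and a function $u$, write

$$S=\sum_{t=1}^nu(X_t)^2,\qquad Z=\sum_{t=1}^nY_tu(X_t).$$

Also put $(n)_j=n(n-1)\cdots(n-j+1)$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

### 4.1 Proofs in Section 3.1

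**Proof of Lemma 1.** Write $u=u_\omega$. The bumps have disjoint supports, so for each fixed integer $m\ge0$ the squared Sobolev norm of $u$ of order $m$ is at most $C_ma^2(r/k)\kappa^{2m}$. Interpolation gives

$$\|u\|_{\mathcal H_X}^2\le Ca^2(r/k)k^{2\beta}\le C\delta\le1.$$

Also $n\int u^2\,d\mu\le\delta$ and $a^2\le1$. Gaussian conditioning gives $M_\omega=u(x)Z/(1+S)$.

Let $\Delta_j^1$ and $\Delta_j^0$ be the subcubes of cell $j$ on which $\psi_j$ is one and zero. Each has measure $\nu=v/k$. Put

$$\chi_j=\nu^{-1/2}\mathbf 1_{\Delta_j^1},\qquad \tilde\chi_j=(2\nu)^{-1/2}(\mathbf 1_{\Delta_j^0}-\mathbf 1_{\Delta_j^1}),$$

and define

$$g_\omega=\chi_{\omega_1}(x)\,(n)_{r-1}^{-1/2}\sum_{t_2,\ldots,t_r\ {\rm distinct}}Y_{t_2}\chi_{\omega_2}(X_{t_2})\prod_{l=3}^r\tilde\chi_{\omega_l}(X_{t_l}).$$

Under $P_0$, the responses are independent standard normal variables, independent of the design. The functions $Y\chi_j(X)$ and $\tilde\chi_j(X)$ of one observation are centered and orthonormal. Since the groups are disjoint, the $g_\omega$ are orthonormal in $L^2(P_0)$.

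Integrate out the responses and use $(1+S)^{-1}=\int_0^\infty e^{-z(1+S)}dz$. With inner products on the right taken in $L^2(\mu)$,

$$\langle g_{\omega'},M_\omega\rangle=(n)_{r-1}^{1/2}\langle\chi_{\omega_1'},u\rangle\int_0^\infty e^{-z}\langle\chi_{\omega_2'},ue^{-zu^2}\rangle\prod_{l=3}^r\langle\tilde\chi_{\omega_l'},e^{-zu^2}\rangle\Big(\int e^{-zu^2}d\mu\Big)^{n-r+1}dz .$$

If $\omega_l'\ne\omega_l$, then $u$ vanishes on cell $\omega_l'$ and the corresponding factor is zero. If $\omega'=\omega$, the three types of factor equal

$$a\sqrt\nu,\qquad a\sqrt\nu\,e^{-za^2},\qquad \sqrt{\nu/2}\,(1-e^{-za^2}),$$

and all are nonnegative. Restrict the integral to $1\le z\le2$. There $1-e^{-za^2}\ge a^2/2$, and the final power is at least $e^{-2\delta}$ by Jensen's inequality. Since $(n)_{r-1}\ge(n/2)^{r-1}$,

$$\langle g_\omega,M_\omega\rangle^2\ge c\,(n/2)^{r-1}(a^2\nu)^2(a^4\nu/8)^{r-2}\ge h .$$

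Let $\Pi$ be the orthogonal projection onto the span of the $g_\omega$, and let $\Pi'$ be the projection onto $\Pi V$. We have shown that $\Pi M_\omega=\langle g_\omega,M_\omega\rangle g_\omega$. Hence

$$\operatorname{dist}^2(M_\omega,V)\ge\operatorname{dist}^2(\Pi M_\omega,\Pi V)\ge h\big(1-\|\Pi'g_\omega\|_{L^2(P_0)}^2\big).$$

Bessel's inequality gives $\sum_\omega\|\Pi'g_\omega\|_{L^2(P_0)}^2\le\dim V$, which proves (2). ∎

**Proof of Theorem 1.** Fix the largest $\delta$ allowed by Lemma 1. Let $V$ be spanned by the first $\lfloor|\Omega|/2\rfloor$ eigenfunctions. Every $M\in\mathcal M$ satisfies

$$\operatorname{dist}^2(M,V)\le C_R(|\Omega|/2)^{-2\gamma}\|M\|_{\mathcal M}^2 .$$

Applying (2) with $\Omega'=\Omega$ gives, with $c$ now also depending on $\gamma$,

$$C_R\max_\omega\|M_\omega\|_{\mathcal M}^2\ge\frac h2\Big(\frac{|\Omega|}2\Big)^{2\gamma}\ge\frac1n\Big\{\frac{c\,k^{2\gamma+1}}{r^{2+2\gamma}\,n}\Big\}^r .$$

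Since $2\gamma+1>2\beta$, the ratio $k^{2\gamma+1}/n$ is at least a positive power of $n$. Take $r=\lceil n^{c'}\rceil$ with $c'>0$ small enough. The expression in braces then exceeds $e^2$ for large $n$, and the result follows. ∎

### 4.2 Proof of Proposition 2

Call the $T$ prompts of one task a *block*, and denote its law by $\mathbf P_F$, or by $\mathbf P_0$ for the zero prior. The density $d\mathbf P_F/d\mathbf P_0$ is $L_F$, a function of the context alone.

For a list $\mathcal S$ of blocks, let $g[\mathcal S]$ be the vector of values of $g$ at its prompts. Keep $s=N\lambda$ fixed, whatever the length of $\mathcal S$, and define

$$\mathcal E_{\mathcal S}y=R(\cdot,\mathcal S)\{R(\mathcal S,\mathcal S)+sI\}^{-1}y .$$

We will use an extension property. If $\mathcal S\subset\mathcal S'$ and $y'$ extends $y$ by the values of $\mathcal E_{\mathcal S}y$ on $\mathcal S'\setminus\mathcal S$, then

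$$\mathcal E_{\mathcal S'}y'=\mathcal E_{\mathcal S}y. \tag{4}$$

Indeed, the coefficient vector for $\mathcal S$, padded with zeros, solves the linear system for $\mathcal S'$.

Let $\mathcal U$ and $\mathcal U'$ be independent lists of $8B$ i.i.d. blocks from $\mathbf P_0$. Give functions the Hilbert seminorm

$$\|g\|_*^2=N\|g\|_{L^2(P_0)}^2+|g[\mathcal U']|^2 .$$

*Step 1: the smoother on $\mathcal U$ is nearly of low rank.* Let $\mathcal S_0$ be the first $B-1$ blocks of $\mathcal U$, let $\mathcal S_1$ be the rest, and let $\mathcal S_+$ be the first $B$ blocks. Put

$$\bar R(w,w')=R(w,w')-R(w,\mathcal S_0)\{R(\mathcal S_0,\mathcal S_0)+sI\}^{-1}R(\mathcal S_0,w').$$

For $W\in\mathcal S_1$, let $H_W=\bar R(\cdot,W)\{\bar R(W,W)+sI\}^{-1}$. By block inversion, $H_W$ consists of the columns of $\mathcal E_{\mathcal S_0\cup W}$ that belong to $W$.

Under the zero prior the target is zero, and the test responses are standard normal noise independent of the prompts. The risk assumption and exchangeability of the blocks therefore give, for maps into $L^2(P_0)$,

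$$\mathbb E\|\mathcal E_{\mathcal S_+}\|_{\rm HS}^2\le\epsilon,\qquad \mathbb E\|H_W\|_{\rm HS}^2\le\epsilon/B. \tag{5}$$

Let $H=(H_W)_{W\in\mathcal S_1}$. Let $H^\circ$ be the square matrix with zero diagonal blocks and $(W',W)$ block $H_W[W']$ for $W'\ne W$. Then $I+H^\circ$ equals $\bar R(\mathcal S_1,\mathcal S_1)+sI$ multiplied on the right by the inverse of its block diagonal, so it is invertible. If $y$ vanishes on $\mathcal S_0$, block inversion gives

$$\mathcal E_{\mathcal U}y=\bar R(\cdot,\mathcal S_1)\{\bar R(\mathcal S_1,\mathcal S_1)+sI\}^{-1}y_{\mathcal S_1}=H(I+H^\circ)^{-1}y_{\mathcal S_1}.$$

For general $y$, subtract the extension of $y_{\mathcal S_+}$ described in (4). This yields

$$\mathcal E_{\mathcal U}y=\mathcal E_{\mathcal S_+}y_{\mathcal S_+}+H(I+H^\circ)^{-1}(Q-Q^\circ)y. \tag{6}$$

Here $Qy$ and $Q^\circ y$ vanish on the first block of $\mathcal S_1$. On its other blocks they equal $y$ and $\mathcal E_{\mathcal S_+}y_{\mathcal S_+}$, respectively.

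Regard $\mathcal E_{\mathcal S_+}$ and $H$ as maps into $\|\cdot\|_*$. In the four operators $\mathcal E_{\mathcal S_+},H,H^\circ,Q^\circ$, each function is evaluated only at prompts independent of it. By (5), each operator has expected squared Hilbert–Schmidt norm at most $72N\epsilon$. With probability at least $0.99$, all four squared norms are thus at most $C_1N\epsilon$.

On this event, put $J=\lfloor100C_1N\epsilon\rfloor$. By the singular value decomposition, each of the four operators is the sum of an operator of rank at most $J$ and one of norm at most $1/10$. By the resolvent identity, $(I+H^\circ)^{-1}$ is the sum of an operator of rank at most $J$ and one of norm at most $10/9$. Substituting in (6), we obtain, as a map into $\|\cdot\|_*$,

$$\mathcal E_{\mathcal U}=(\text{rank at most }4J)+(\text{norm at most }1/2). \tag{7}$$

*Step 2: a training sample for each prior lies inside $\mathcal U$.* Fix $F\in\mathcal F$. Mark each block of $\mathcal U$ independently with probability $\frac12L_F\mathbf 1\{L_F\le2\}$. By (3), the unconditional marking probability lies in $[1/4,1/2]$. For large $B$, at least $B$ blocks are marked with probability at least $0.99$.

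Condition on such a pattern of marks. The blocks remain independent, each with density at most $4$ relative to $\mathbf P_0$. A marked block has law $\mathbf P_F(\cdot\mid L_F\le2)$. The list $\mathcal S_F$ of the first $B$ marked blocks therefore has density at most $(1-1/(2B))^{-B}\le2$ relative to $\mathbf P_F^{\otimes B}$.

Let $g_F=\mathcal E_{\mathcal S_F}M_F[\mathcal S_F]$. For a sample from $\mathbf P_F^{\otimes B}$, this is the conditional mean of $\widehat M_{R,\lambda}$ given the training prompts. Jensen's inequality and $L_F\ge1/A$ give

$$\mathbb E\|g_F-M_F\|_{L^2(P_0)}^2\le2A\epsilon .$$

By (4), $g_F=\mathcal E_{\mathcal U}(M_F[\mathcal U]+e)$, where $e$ is zero on $\mathcal S_F$ and equals $g_F-M_F$ on the other blocks. Those blocks, and $\mathcal U'$, are independent of $g_F$. Markov's inequality shows that, with overall probability at least $0.98$, $g_F$ is defined and

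$$|e|^2+\|g_F-M_F\|_*^2\le CAN\epsilon. \tag{8}$$

*Step 3: construction of a common subspace.* Repeat Steps 1 and 2 with $\mathcal U$ and $\mathcal U'$ exchanged, obtaining $g_F'$ and $e'$. For each $F$, both versions of (7) and (8) hold with probability at least $0.94$. Averaging over $F$, we can fix a realization on which they hold for at least half of $\mathcal F$. For such $F$, put

$$z=(M_F[\mathcal U]+e,\ M_F[\mathcal U']+e'),\qquad \mathbf K(y,y')=\big((\mathcal E_{\mathcal U'}y')[\mathcal U],\ (\mathcal E_{\mathcal U}y)[\mathcal U']\big).$$

The matrix $\mathbf K$ does not depend on $F$. Since $\mathbf Kz=(g_F'[\mathcal U],g_F[\mathcal U'])$, (8) gives $|z-\mathbf Kz|^2\le CAN\epsilon$. By (7), $\mathbf K=\mathbf K_1+\mathbf K_2$ with $\operatorname{rank}\mathbf K_1\le8J$ and $\|\mathbf K_2\|\le1/2$. The identity

$$z=(I-\mathbf K_2)^{-1}\mathbf K_1z+(I-\mathbf K_2)^{-1}(z-\mathbf Kz)$$

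places $z$ within $C\sqrt{AN\epsilon}$ of a fixed space $V_1$ of dimension at most $8J$.

Let $V$ be spanned by the images under $\mathcal E_{\mathcal U}$ of the first components of $V_1$, together with the range of the low-rank term in (7). Then $\dim V\le12J$. The other term in (7) has norm at most $1/(2\sqrt N)$ as a map into $L^2(P_0)$. Since $g_F$ is the image of the first component of $z$, it lies within $C\sqrt{A\epsilon}$ of $V$. By (8), so does $M_F$. ∎

### 4.3 Proofs of the Rates in Section 3.2

**Proof of the lower bound in Theorem 3.** Take $r=\lfloor\log N/\log n\rfloor+1$ and $\delta=c_1/\log N$, with $c_1$ small. Assumption 2 ensures that $2\le r\le\min(k/2,\log N)$. For the prior $F_\omega$,

$$L_{F_\omega}=(1+S)^{-1/2}\exp\Big\{\frac{Z^2}{2(1+S)}\Big\}.$$

Since $S\le na^2\le k$, the first part of (3) holds with $A=(1+k)^{1/2}$.

The number of context points in the $r$ selected cells is binomial with mean $nr/k$. Chernoff's inequality and Assumption 2 give

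$$\mathbb P(S>2\delta)\le e^{-n/(3k)}\le N^{-2}. \tag{9}$$

Under $F_\omega$ and given the design, $Z^2/(1+S)$ has the law of $S\xi^2$ with $\xi\sim N(0,1)$. Hence

$$P_{F_\omega}(L_{F_\omega}>2)\le N^{-2}+\mathbb P(\delta\xi^2>\log2)\le1/(2B).$$

Suppose that $\widehat M_{R,\lambda}$ has risk at most $\epsilon$ on $\mathcal G$. Apply (2) to the subspace and the half of $\Omega$ supplied by Proposition 2. Either $\dim V\ge|\Omega|/4$ or $CA\epsilon\ge h/2$. Thus

$$\epsilon\ge c\min\{|\Omega|/N,\ h/A\}. \tag{10}$$

Since $n^{r-1}\le N<n^r$ and $k/n\ge n^{-\theta}$,

$$k^r/N\ge N^{-\theta},\qquad n^{-1}(k/n)^{r-2}\ge n^{-1/(2\beta)}N^{-\theta}.$$

Finally, $A\le Cn^{1/(4\beta)}$, and the remaining factors in (10) are at least $(\log N)^{-Cr}\ge N^{-2C\rho}$. ∎

Both upper bounds use a stability property of Gaussian conditioning. Let $\mathcal K$ be the closed convex set of positive semidefinite matrices of order $n+1$ whose last diagonal entry is at most $C_X$. For $K\in\mathcal K$, let $K_\circ$ be its leading $n\times n$ block, and let $K_\bullet$ be the first $n$ entries of its last column. For $m\in\mathbb R^{n+1}$, let $m_\circ$ be its first $n$ entries. Define

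$$\Psi(m,K)=m_{n+1}+K_\bullet^\top(K_\circ+I)^{-1}(Y-m_\circ).$$

For $F\in\mathcal G$, we have $M_F=\Psi(m,K)$, where $m$ and $K$ are the prior mean and covariance at $(X_1,\ldots,X_n,x)$.

**Lemma 2.** *If $Y\sim N(m_\circ,K_\circ+I)$ and $K,\tilde K\in\mathcal K$, then*

$$\mathbb E\{\Psi(\tilde m,\tilde K)-\Psi(m,K)\}^2\le(1+C_X)\big(|\tilde m-m|^2+\|\tilde K-K\|_{\rm HS}^2\big).$$

*Proof.* Put $\alpha=(K_\circ+I)^{-1}K_\bullet$, and define $\tilde\alpha$ likewise. By the Schur complement, $|\tilde\alpha|^2\le\tilde K_\bullet^\top(\tilde K_\circ+I)^{-1}\tilde K_\bullet\le C_X$. The difference of the two predictions is

$$(\tilde m-m)_{n+1}-\tilde\alpha^\top(\tilde m-m)_\circ+(\tilde\alpha-\alpha)^\top(Y-m_\circ).$$

The last term is centered. Its variance is at most the squared norm of

$$(K_\circ+I)(\tilde\alpha-\alpha)=(\tilde K-K)_\bullet-(\tilde K-K)_\circ\tilde\alpha .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

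**Proof of Theorem 4.** For the lower bound, restrict to point-mass priors. The problem becomes estimation of $f$ in the unit ball of $\mathcal H_X$ from $B(n+T)+n$ i.i.d. observations, including the new context. The claim is the classical minimax bound (Stone, 1982; Tsybakov, 2009). It follows from Assouad's lemma applied to $cJ^{-\beta-1/2}\sum_{j\le J}\pm\phi_j$, with $J\asymp\{B(n+T)\}^{1/(2\beta+1)}$.

For the upper bound, consider the three functions $\mathbb Ef(x)$, $\mathbb Ef(x)^2$ and $\mathbb Ef(x)f(x')$. Estimate their Fourier coefficients by averaging, over tasks, the unbiased statistics

$$Y_1\phi_j(X_1),\qquad (Y_1^2-1)\phi_j(X_1),\qquad Y_1Y_2\phi_j(X_1)\phi_l(X_2).$$

Each average has variance at most $C/B$. The first two functions have $\mathcal H_X$ norm at most $C$. For the third, writing $f^{(j)}=\langle f,\phi_j\rangle$,

$$\sum_{j,l}(jl)^{2\beta}\big(\mathbb Ef^{(j)}f^{(l)}\big)^2\le\big(\mathbb E\|f\|_{\mathcal H_X}^2\big)^2\le1 .$$

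Keep the coefficients with $j\le J$, respectively $jl\le J$, where $J=\lceil(B/\log B)^{1/(2\beta+1)}\rceil$. All three mean integrated squared errors are then at most

$$C(J^{-2\beta}+J\log B/B)\le C(\log B/B)^{2\beta/(2\beta+1)}.$$

Truncate the estimated mean to $[-\sqrt{C_X},\sqrt{C_X}]$, which does not increase its error. At a new prompt, let $\tilde m$ be its vector of values. Form the matrix of estimated second moments, using the second function on the diagonal and the third elsewhere. Subtract $\tilde m\tilde m^\top$ and project onto $\mathcal K$ in Hilbert–Schmidt norm to obtain $\tilde K$. Projection does not increase the distance to $K$. Lemma 2, applied conditionally on the training data and the new design, gives the bound for $\Psi(\tilde m,\tilde K)$. ∎

For the remaining proof we use two inequalities of Tropp (2012), for independent symmetric $p\times p$ matrices $Z_t$.

- If $\mathbb EZ_t=0$, $\|Z_t\|\le b$ and $\|\sum_t\mathbb EZ_t^2\|\le\sigma^2$, then $\mathbb P(\|\sum_tZ_t\|\ge z)\le2p\exp\{-z^2/(2\sigma^2+2bz/3)\}$.
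- If $0\preceq Z_t\preceq bI$ and $\sum_t\mathbb EZ_t=zI$, then $\sum_tZ_t\succeq(z/2)I$ except with probability at most $pe^{-z/(8b)}$.

**Proof of the upper bound in Theorem 3.** We expand a resolvent and keep a hyperbolic cross of its terms, in the spirit of Cohen et al. (2011) and Dũng et al. (2018). Write $\mathsf L=\log B$ and fix $F\in\mathcal G$.

*Step 1: truncation.* Let $I_0$ index the basis functions of degree at most $\kappa$. For $\ell\ge1$, let $I_\ell$ index those with degree in $(2^{\ell-1}\kappa,2^\ell\kappa]$. With $q_\ell=2^{\ell d}k$, we have $|I_\ell|\le3^dq_\ell$.

Let $\Lambda\ge1$ be minimal with $q_{\Lambda-1}^{2\gamma_*}\ge B$, and let $p=|I_0|+\cdots+|I_{\Lambda-1}|$. Then $\Lambda\le C\mathsf L$ and $q_{\Lambda-1}\le p\le B^C$. From now on, $0\le\ell\le\Lambda$.

Let $F'$ be the law of the projection of $f$ onto $\phi_1,\ldots,\phi_p$. The projection changes $f$ by at most $Cp^{-\gamma_*}\|f\|_{\mathcal H_X}$ in supremum norm. It therefore changes the mean and covariance by at most $CB^{-1/2}$ uniformly, and Lemma 2 gives

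$$\|M_F-M_{F'}\|_{L^2(P_F)}^2\le Cn^2/B. \tag{11}$$

*Step 2: Fourier estimates.* Let $m$ be the mean function of $F'$, and let $\Gamma$ be the covariance matrix of its $p$ coefficients. Put

$$U=\{n\Gamma(I+n\Gamma)^{-1}\}^{1/2},\qquad \mathbf v(x)=\sum_{j\le p}\phi_j(x)\mathbf b_j,$$

where $\mathbf b_j$ is the $j$th column of $U$, and $\mathbf b_j=0$ for $j>p$.

Since $\sum_jj^{2\beta}\Gamma_{jj}\le1$, we have $\sum_jj^{2\beta}|\mathbf b_j|^2\le n$ and $\Gamma\preceq\operatorname{diag}(j^{-2\beta})$. Operator monotonicity of $z\mapsto nz/(1+nz)$ gives $U^2\preceq\operatorname{diag}\{\min(1,nj^{-2\beta})\}$. Consequently, every partial sum of $\mathbf v$ has squared norm at most $Ck$ at every $x$.

Let $m_j$, $\mathbf b_j'$ and $\mathbf B_j$ be the Fourier coefficients of $m$, $m\mathbf v$ and $\mathbf v\mathbf v^\top$. They vanish beyond $I_\Lambda$. We claim that, with $\mathbf c_j$ equal to any of $m_j,\mathbf b_j,\mathbf b_j',\mathbf B_j$,

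$$\sum_{j\in I_\ell}\|\mathbf c_j\|^2\le Ckn\,q_\ell^{-2\beta}. \tag{12}$$

For $\ell=0$, the right side is of order $k$. Use $\|\mathbf B_j\|\le\sqrt2\|U\|^2\le\sqrt2$ for the matrices, and Bessel's inequality for the other coefficients.

For $\ell\ge1$, split $\mathbf v=\mathbf v_<+\mathbf v_>$ and $m=m_<+m_>$ at degree $2^{\ell-2}\kappa$. Then

$$\int|\mathbf v_>|^2d\mu\le Cnq_\ell^{-2\beta},\qquad \int m_>^2\,d\mu\le Cq_\ell^{-2\beta},$$

which proves (12) for $\mathbf b_j$ and $m_j$. A product of two low parts has no coefficients in $I_\ell$. Hence

$$\sum_{j\in I_\ell}\|\mathbf B_j\|_{\rm HS}^2\le\int\|\mathbf v_>\mathbf v^\top+\mathbf v_<\mathbf v_>^\top\|_{\rm HS}^2\,d\mu\le Cknq_\ell^{-2\beta}.$$

The same argument applied to $m_>\mathbf v+m_<\mathbf v_>$ handles $\mathbf b_j'$. This proves (12). By the Cauchy–Schwarz inequality, for any scalars $z_j$,

$$\Big\|\sum_{j\in I_\ell}z_j\mathbf c_j\Big\|\le C\sqrt{kn}\,q_\ell^{-\gamma_*}\max_j|z_j|. \tag{13}$$

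*Step 3: expansion of the posterior mean.* Put $\hat\mu_j=n^{-1}\sum_t\phi_j(X_t)$ and $\hat\tau_j=n^{-1}\sum_tY_t\phi_j(X_t)$. Define

$$E_\ell=\sum_{j\in I_\ell\setminus\{1\}}\hat\mu_j\mathbf B_j,\qquad \mathbf y_\ell=\sum_{j\in I_\ell}(\hat\tau_j\mathbf b_j-\hat\mu_j\mathbf b_j').$$

Let $\widehat\Sigma$ be the empirical second moment matrix of $(\phi_j(X_t))_{j\le p}$. Then $\sum_\ell E_\ell=U(\widehat\Sigma-I)U$. With $G=(n\Gamma)^{1/2}$, the identity $I-U^2=(I+n\Gamma)^{-1}$ gives

$$G(I+G\widehat\Sigma G)^{-1}G=U\{I+U(\widehat\Sigma-I)U\}^{-1}U .$$

The Gaussian conditioning formula therefore becomes

$$M_{F'}=m(x)+\mathbf v(x)^\top\Big(I+\sum_\ell E_\ell\Big)^{-1}\sum_\ell\mathbf y_\ell. \tag{14}$$

Each $E_\ell$ is an average of $n$ independent centered matrices. By (13) and $k\le n$, these have norm at most $Cnq_\ell^{-\gamma_*}$. By (12) and $k\le q_\ell$, their second moment has norm at most $Cnq_\ell^{-2\gamma_*}$. The first matrix inequality, Hoeffding's inequality and the Gaussian tail bound show that, outside an event of $P_F$-probability at most $B^{-10}$,

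$$\|E_\ell\|\le C\mathsf Lq_\ell^{-\gamma_*},\qquad |Y_t|\le C_2\sqrt{\mathsf L},\qquad \sqrt n|\hat\mu_j|\le C_2\sqrt{\mathsf L} \tag{15}$$

for all $\ell$, all $t$, and all $j\ge2$ in $I_0\cup\cdots\cup I_\Lambda$.

Set $\eta=6\beta\rho$. Assumption 2 allows us to take $\eta\le\gamma_*$. Since $k^\eta\ge(\log N)^3$, for any fixed $C$ and large $n$,

$$C\mathsf L\sum_\ell q_\ell^{-\eta}\le1/2. \tag{16}$$

Thus the Neumann series in (14) converges on the event (15). Its terms are indexed by words $\boldsymbol\ell=(\ell_0,\ldots,\ell_t)$. Let $m^{(\ell)}$ and $\mathbf v^{(\ell)}$ denote the parts of $m$ and $\mathbf v$ with indices in $I_\ell$. The term is $m^{(\ell_0)}(x)$ if $t=0$, and otherwise it is

$$(-1)^{t-1}\mathbf v^{(\ell_0)}(x)^\top E_{\ell_1}\cdots E_{\ell_{t-1}}\mathbf y_{\ell_t}.$$

Write $q(\boldsymbol\ell)=\prod_iq_{\ell_i}$. By (13) and (15), each term has absolute value at most $kn(C\mathsf L)^{t+1}q(\boldsymbol\ell)^{-\gamma_*}$. Keep the words with $q(\boldsymbol\ell)\le D:=B^{1/(2\beta)}$. By (16), the discarded terms total at most

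$$knD^{\eta-\gamma_*}\sum_{t\ge0}\Big(C\mathsf L\sum_\ell q_\ell^{-\eta}\Big)^{t+1}\le knD^{\eta-\gamma_*}. \tag{17}$$

*Step 4: the kernel.* Let $[\,\cdot\,]$ denote truncation at $\pm2C_2\sqrt{\mathsf L}$. For each retained word, include the features $\phi_{j_0}(x)$ if $t=0$, and otherwise the features

$$\phi_{j_0}(x)\,[\zeta_{j_t}]\prod_{i=1}^{t-1}[\sqrt n\hat\mu_{j_i}],\qquad \zeta\in\{\hat\tau,\hat\mu\}.$$

Here $j_i\in I_{\ell_i}$, and $j_i\ne1$ for $0<i<t$. Collect the features in a vector $\Phi$, which does not depend on $F$, and put $R(w,w')=\Phi(w)^\top\Phi(w')$.

Each feature has the form $\Upsilon(\hat\pi)\phi_j(x)$, where $\hat\pi$ is the empirical measure of the context. Hence $R$ is induced by the operator-valued kernel $\sum\Upsilon(\pi)\Upsilon(\pi')\,\phi_j\otimes\phi_j$ on $\mathcal H_X$. By (16), both the number of features and $\sup|\Phi|^2$ are at most

$$\sum_{q(\boldsymbol\ell)\le D}(C\mathsf L)^{t+1}q(\boldsymbol\ell)\le D^{1+\eta}=:\Theta\le B .$$

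On the event (15), truncation is inactive and the retained terms sum to $\mathbf a^\top\Phi$ for a nonrandom vector $\mathbf a$. Its entries are the $m_j$ and the signed products of $\mathbf b_{j_0}$, the matrices $\mathbf B_{j_i}/\sqrt n$, and $\mathbf b_{j_t}$ or $\mathbf b_{j_t}'$. Summing (12) over $\ell$ gives

$$|\mathbf a|^2\le1+Ck^2\sum_{t\ge1}(Ck/n)^{t-1}\le Ck^2 .$$

The complement of (15) contributes at most $C/B$ to the squared error, because $|\mathbf a^\top\Phi|^2\le CB^3$ and $\mathbb EM_F^4\le C$. Take $\lambda=80\Theta\mathsf L/B$. By (11) and (17),

$$\mathcal A:=\min_{\mathbf a}\big\{\|\mathbf a^\top\Phi-M_F\|_{L^2(P_F)}^2+\lambda|\mathbf a|^2\big\}\le C\Big(\frac{n^2}B+k^2n^2D^{2\eta-2\gamma_*}+k^2\lambda\Big). \tag{18}$$

*Step 5: estimation error.* This step follows the usual ridge analysis (Caponnetto and De Vito, 2007), with tasks as the independent units. Let $\mathbf a_\lambda$ be the minimizer in (18). Put $\mathbf S=\mathbb E\Phi\Phi^\top+\lambda I$, and let $\widehat{\mathbf S}$ be its empirical version. The ridge coefficients satisfy

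$$\hat{\mathbf a}-\mathbf a_\lambda=\widehat{\mathbf S}^{-1}\hat{\mathbf g},\qquad \hat{\mathbf g}=\frac1N\sum\Phi\,(Y-\mathbf a_\lambda^\top\Phi)-\lambda\mathbf a_\lambda,\qquad \mathbb E\hat{\mathbf g}=0,$$

where the sum runs over the test data.

The variable $\Phi^\top\mathbf S^{-1}\Phi$ has mean at most $\Theta$ and is bounded by $\Theta/\lambda\le B$. For a Gaussian prior, the conditional variance of a test response given its prompt is at most $1+C_X$. Independence across tasks and Jensen's inequality within each task give

$$\mathbb E|\mathbf S^{-1/2}\hat{\mathbf g}|^2\le\frac1B\,\mathbb E\big[\Phi^\top\mathbf S^{-1}\Phi\,(Y-\mathbf a_\lambda^\top\Phi)^2\big]\le C(\Theta/B+\mathcal A).$$

The matrix $\mathbf S^{-1/2}\widehat{\mathbf S}\mathbf S^{-1/2}$ is an average of $B$ independent positive semidefinite matrices with mean $I$ and norm at most $1+\Theta/\lambda$. The second matrix inequality gives $\widehat{\mathbf S}\succeq\mathbf S/2$ except with probability at most $B^{-4}$. When this holds,

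$$\|(\hat{\mathbf a}-\mathbf a_\lambda)^\top\Phi\|_{L^2(P_F)}^2\le4|\mathbf S^{-1/2}\hat{\mathbf g}|^2 .$$

In all cases $\lambda|\hat{\mathbf a}|^2\le N^{-1}\sum Y^2$, so $\sup|\hat{\mathbf a}^\top\Phi|^2\le BN^{-1}\sum Y^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C/B$.

The risk is therefore at most $C(\mathcal A+\Theta/B)$. Since $D^{-2\gamma_*}=D/B=B^{-\theta}$, $k^2\le Cn^{1/\beta}$ and $\mathsf L\le B^\rho$, the result follows from (18). ∎

### 4.4 Proof in Section 3.3

**Proof of Theorem 5.** Let $\varsigma(z)=(1+e^{-z})^{-1}$. For the two-point prior associated with $u$,

$$L_F=\tfrac12(1+e^{Z-S/2}),\qquad M_F=u(x)\,\varsigma(Z-S/2).$$

For the lower bound, use the functions (1), and now write $M_\omega$ for the two-point posterior mean. Let $r$ be the smallest even integer with $k^r\ge N$, and take $\delta=c_1/(\log N)^2$ with $c_1$ small. By Assumption 2, $r\le C\log N/\log n$ and $2\le r\le\min(k/2,\log N)$.

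We have $L_F\ge1/2$. Given the design and the latent function, $Z-S/2\sim N(\pm S/2,S)$. Since $L_F>2$ requires $Z-S/2>\log3$, (9) and the Gaussian tail bound verify (3) with $A=2$.

Use the orthonormal functions

$$g_\omega=\chi_{\omega_1}(x)\,(n)_{r-1}^{-1/2}\sum_{t_2,\ldots,t_r\ {\rm distinct}}\ \prod_{l=2}^rY_{t_l}\chi_{\omega_l}(X_{t_l}).$$

Gaussian integration by parts in $Y_{t_2},\ldots,Y_{t_r}$ gives, with $u=u_\omega$ and expectation under $P_0$,

$$\langle g_{\omega'},M_\omega\rangle=(n)_{r-1}^{1/2}\langle\chi_{\omega_1'},u\rangle\ \mathbb E\Big[\varsigma^{(r-1)}(Z-S/2)\prod_{l=2}^r(\chi_{\omega_l'}u)(X_l)\Big].$$

This vanishes unless $\omega'=\omega$. In that case it equals

$$(n)_{r-1}^{1/2}(a^2\nu)^{r/2}\,\widetilde{\mathbb E}\,\varsigma^{(r-1)}(Z-S/2),$$

where $\widetilde{\mathbb E}$ conditions on $X_l\in\Delta^1_{\omega_l}$ for $2\le l\le r$. Note that $\widetilde{\mathbb E}S\le\delta+ra^2\le2\delta$.

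Differentiate the identity $\varsigma(z)-\frac12=\int_0^\infty\sin(zy)/\sinh(\pi y)\,dy$ a total of $r-1$ times. Since $r$ is even and $Z\sim N(0,S)$ given the design,

$$\widetilde{\mathbb E}\,\varsigma^{(r-1)}(Z-S/2)=\pm\,\widetilde{\mathbb E}\int_0^\infty\frac{y^{r-1}e^{-Sy^2/2}\cos(Sy/2)}{\sinh(\pi y)}\,dy .$$

For $j\ge1$, the integral $\mathcal I_j=\int_0^\infty y^j/\sinh(\pi y)\,dy$ lies between constant multiples of $j!\,\pi^{-j}$. Also $|1-e^{-Sy^2/2}\cos(Sy/2)|\le S(y^2+y)/2$. Since $\delta r^2\le c_1$, the absolute value of the last display is at least

$$\mathcal I_{r-1}-\delta(\mathcal I_{r+1}+\mathcal I_r)\ge\mathcal I_{r-1}/2\ge c^r .$$

The projection argument of Lemma 1 now gives (2) with $h=n^{-1}(c\delta/r)^r$. Hence (10) applies, and it yields $\epsilon\ge n^{-1}N^{-C\rho}$.

For the upper bound, note that $u=2\mathbb Ef$. Estimate the first $\lceil B^{1/(2\beta+1)}\rceil$ coefficients of $u$ as in the proof of Theorem 4, and truncate the result at $\pm\sqrt{C_X}$. This gives $\hat u$ with $\mathbb E\|\hat u-u\|_{L^2(\mu)}^2\le CB^{-2\beta/(2\beta+1)}$. Substitute $\hat u$ in the formula for $M_F$. Since $\varsigma$ is bounded and Lipschitz,

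$$|\widehat M-M_F|\le|\hat u-u|(x)+C\sum_{t=1}^n(1+|Y_t|)\,|\hat u-u|(X_t).$$

Squaring and using $\mathbb E[Y_t^2\mid X_t]\le C$ proves the bound. ∎
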